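# Universality of Initialized Linear Time-Invariant Compensators for Saturated Single-Input Single-Output Systems with a Relative Degree

Claude

*Autonomous unpublished manuscript*

**Keywords:** nonlinear observer design; Koopman operator; output feedback; actuator saturation; dither; strong stabilization.

**Abstract.** Koopman methods aim to observe and control nonlinear systems with linear time-invariant (LTI) devices. We show that the saturation of the actuator can supply all the nonlinearity that such a device lacks. We consider smooth control-affine systems with one saturated input, one output and a well-defined relative degree, whose initial states range over a compact set. The compensators are finite-dimensional, stable and LTI, and they start from one designed state, which is in general nonzero. First, on any finite horizon, they reproduce every causal Lipschitz output feedback to any accuracy. Second, for an observable system, they estimate any continuous observable by a linear readout on a finite horizon, outside a set of times of arbitrarily small measure, using a probing input of arbitrarily small $L^1$ norm. Third, such a compensator can make an equilibrium exponentially stable and attract the compact set if and only if the linearization is strongly stabilizable and some causal Lipschitz output feedback attracts the set uniformly. These are existence results, with no practical bound on the order or the gains.

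## 1 Introduction

Linear time-invariant filters and controllers are the best understood objects in control theory, and the Koopman operator is studied largely in the hope of applying them to nonlinear systems. General solutions to nonlinear estimation and output feedback problems do not have this form. The observer of Andrieu and Praly (2006) has linear dynamics but a nonlinear readout. The separation principles of Esfandiari and Khalil (1992), Teel and Praly (1994) and Andrieu et al. (2024) evaluate a nonlinear feedback law at an estimate of the state.

Koopman observers with a linear readout were proposed by Surana and Banaszuk (2016). Mohet, Mauroy and Winkin (2025) developed an infinite-dimensional theory based on the dual Koopman system. Their observer is an LTI filter that is driven by the output, starts from a prescribed nonzero state, and estimates nonlinear observables by linear functionals of its state. Their convergence result concerns holomorphic dynamics attracted by a stable nonresonant equilibrium, and they leave unstable systems and other attractors open. Tang (2026) requires only the state readout to converge, and points out that exponential decay in the lifted space cannot be expected for oscillatory or chaotic dynamics.

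The scope of LTI control is a long-standing issue even for linear plants, once the input is bounded. Saturated linear state feedback cannot globally stabilize a chain of three integrators (Fuller, 1969). Linear feedback achieves semiglobal stabilization when there is no exponentially unstable mode (Lin and Saberi, 1993). For planar antistable systems, it can attract any compact subset of the null controllable region (Hu, Lin and Qiu, 2001).

Our goal is to determine what an initialized LTI filter can do when it is connected to a saturating actuator. For single-input single-output systems with a relative degree and a compact set of initial states, it can approximate every causal Lipschitz output feedback on a finite horizon (Theorem 6). Under the observability notion of Mohet et al. (2025), this gives a finite-horizon linear observer for any continuous observable, with no condition on the attractors (Corollary 7). Unlike theirs, this observer probes the system and is accurate only outside a small set of times. Our main result is a necessary and sufficient condition for a stable initialized LTI compensator to stabilize an equilibrium exponentially and attract the given set (Theorem 10). To our knowledge, it is new even for linear plants.

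The construction draws on several known ideas. An additive dither changes the effective shape of a nonlinearity (Zames and Shneydor, 1976). A single nonlinear element in a delay loop can be shared in time among many virtual neurons (Appeltant et al., 2011), and it emulates a deep network if the loop gains are modulated in time (Stelzer et al., 2021). Short estimation phases alternate with long control phases in the linear periodic controllers of Luo and Miller (2002). Here all gains are constant, and the nonlinear element is seen only through a plant whose state is unknown. Moreover, the same loop must be exponentially stable once the dither has died out.

Section 2 fixes the setting. Section 3 solves the approximation problem with ideal delays and differentiators. Section 4 passes to finite dimension and derives the observer. Stabilization is treated in Section 5, examples are given in Section 6, and Section 7 concludes.

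## 2 Saturated systems and linear compensators

### 2.1 Preliminaries

We consider the system on $\mathbb R^n$

$$\dot x=F(x)+G(x)v,\qquad y=h(x),\qquad v=\operatorname{sat}(u):=\max\{-1,\min\{1,u\}\},\tag{1}$$

where $F,G,h$ are smooth and $u,y$ are scalar. The unknown initial state $x_0$ lies in a known compact set $\mathcal X$. The flow of $F$ is denoted by $\varphi^t$.

**Assumption 1 (relative degree).** There is $r\ge1$ such that $L_GL_F^ih\equiv0$ for $0\le i<r-1$, and $b:=L_GL_F^{r-1}h$ vanishes nowhere.

After changing the sign of $h$ if necessary, $b>0$. With $a=L_F^rh$, we have

$$w:=y^{(r)}=a(x)+b(x)v.$$

**Definition 1.** A *linear compensator* is a finite-dimensional system

$$\dot\zeta=A\zeta+By,\qquad u=C\zeta+Dy,\qquad\zeta(0)=\zeta_0,\tag{2}$$

where the constant matrices $A,B,C,D$ and the vector $\zeta_0$ do not depend on $x_0$. It is *stable* if $A$ is Hurwitz.

The only effect of $\zeta_0$ is to add the fixed signal $Ce^{At}\zeta_0$ to $u$.

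**Definition 2.** An *admissible feedback* is a map $\Gamma:[0,\infty)\times C([0,\infty))\to[-1,1]$ that is measurable in its first argument and has the following property. For every $T$ there is $L_T$ such that

$$|\Gamma(t,y)-\Gamma(t,y')|\le L_T\max_{[0,t]}|y-y'|,\qquad t\le T.$$

We write $x^\Gamma$ and $v^\Gamma$ for the state and input obtained by setting $v(t)=\Gamma(t,y)$.

This class allows delays, sampling and explicit dependence on time. It also covers every locally Lipschitz dynamic output feedback whose closed-loop solutions from $\mathcal X$ exist for all time, since such a controller can be cut off away from these solutions.

We identify a stable transfer function with its convolution kernel, and $\|\cdot\|$ denotes the total variation of that kernel. For a power series, $\|\cdot\|$ is the sum of the moduli of the coefficients. Both norms are submultiplicative. Signals vanish at negative times unless stated otherwise.

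### 2.2 The role of the saturation

Without saturation, linear compensators cannot approximate a nonlinear static law, however nonlinear the plant is.

**Proposition 3.** *Replace $v=\operatorname{sat}(u)$ by $v=u$ in (1), and let $\Gamma(t,y)=\gamma_0(y(t))$ be admissible. Suppose that, along a sequence of linear compensators, $x\to x^\Gamma$ uniformly and $v\to v^\Gamma$ in $L^1$ on some interval $[0,T]$, for every $x_0\in\mathcal X$. Then $\gamma_0$ is affine on $h(\mathcal X)$.*

**Proof.** Take three initial states, with inputs $v_i$ and outputs $y_i$. Each difference $v_i-v_1$ is the convolution of $y_i-y_1$ with the same kernel. Hence
$$(v_2-v_1)*(y_3-y_1)=(v_3-v_1)*(y_2-y_1).$$
This identity passes to the limit. Dividing by $t$ and letting $t\to0$ shows that the three points $(y_i(0),\gamma_0(y_i(0)))$ are collinear. ∎

## 3 The ideal compensator

Fix $T>0$ and an admissible feedback $\Gamma$ whose solutions from $\mathcal X$ exist on $[0,T]$. These solutions fill a compact set. Let $\Omega$ be its closed neighborhood of radius $1$. In this section, a *trajectory* is a solution of (1) that stays in $\Omega$ on some interval $[0,T']$ with $T'\le T$.

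Fix also a stable proper rational function $K(s)$ with $K(\infty)\ne0$, and put $u_0=Ky$, with zero initial state. Both $K$ and $K^{-1}$ are bounded causal operators on $C([0,T])$. Until Section 5, one may take $K=1$.

Along all trajectories, the signals $y,u_0,a,b$ have a common Lipschitz constant in time, and there are common bounds
$$0<b_-\le b\le b_+,\qquad|u_0|\le U,\qquad|w|\le W.$$

### 3.1 Reduction to finitely many samples

**Lemma 4.** *For every $\varepsilon>0$ there are $\gamma\in(0,1)$, an integer $I\ge1$ and a continuous function $f:[0,T]\times\mathbb R^{I+1}\to[-1+\gamma,1-\gamma]$ with the following properties, where $\Delta=T/(I+1)$. The value $f(t,e_0,\dots,e_I)$ does not depend on $e_l$ when $t<l\Delta$, and every trajectory satisfies*
$$\int_0^{T'}\big|f(t,u_0(t),\dots,u_0(t-I\Delta))-\Gamma(t,y)\big|\,dt\le\varepsilon.$$

**Proof.** Extended by constants after $T'$, the outputs lie in a compact subset of $C([0,T])$. Put $\Gamma_\tau(t,y)=\tau^{-1}\int_{t-\tau}^t\Gamma(t',y)\,dt'$, with $\Gamma=0$ at negative times. These maps are continuous, causal and $L_T$-Lipschitz in $y$. For each $y$ they converge to $\Gamma(\cdot,y)$ in $L^1$ as $\tau\to0$, so the convergence is uniform on the compact set.

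Given $(t,e)$, interpolate linearly the values $e_l$ at the nodes $t-l\Delta$. Let $\bar u(t')$ be the value of this interpolant at $\min\{t,\max\{t',\Delta\}\}$. Then $\bar u$ depends continuously on $(t,e)$ and uses no negative node. If $e_l=u_0(t-l\Delta)$, it differs from $u_0$ by $O(\Delta)$ on $[0,t]$. Take $f(t,e)=(1-\gamma)\Gamma_\tau(t,K^{-1}\bar u)$ with $\tau,\gamma,\Delta$ small. ∎

### 3.2 Design

Let $z$ denote the delay by a small time $\delta$. The ideal compensator is

$$u=u_0+k\rho-kN(z)w,\qquad N=N_0(1-E),\qquad N_0(z)=(1-z)(1-\theta z).\tag{3}$$

Here $k\ge1$, $0<\theta<1$, $E$ is a polynomial without constant term, and $\rho$ is a fixed signal.

For large $k$, the loop behaves like a particle between two walls, which are the saturation levels. The factor $N_0$ gives the particle inertia and weak friction. Contacts with a wall evaluate the function $(\cdot)_+=\max\{\cdot,0\}$, and the small coefficients of $E$ connect these contacts into a neural network. The network sets the velocity of the particle, which then glides to the desired input value and stays there.

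The parameters are chosen in the following order.

**Step 1.** Take $\gamma,I,\Delta,f$ from Lemma 4.

**Step 2.** Choose a small $\tau_2>0$, and then $0<\tau_1\ll\tau_2$. For $\xi,\beta\in[0,2b_+]^{I+1}$, define

$$\hat u_l=\frac{\xi_l-b_-}{\tau_1}-1+\frac{2b_-}{\max\{\beta_l,2b_-\}},\qquad
\Phi(t,\xi,\beta)=\frac{\beta_0}{2}\big(1+f(t,\hat u)\big)-b_-.\tag{4}$$

Linear combinations of positive parts of affine functions are dense in the continuous functions on a compact subset of Euclidean space (Leshno et al., 1993). We may therefore arrange that

$$\Big|\Phi-\sum_{\nu=1}^Mc_\nu(\mathcal L_\nu)_+\Big|\le\tau_2,\qquad
\mathcal L_\nu=d_\nu(t)+\sum_{l=0}^I(p_{\nu l}\xi_l+p'_{\nu l}\beta_l),\tag{5}$$

where the $d_\nu$ are affine. Define the *marks* $s_\nu=3(2^\nu-1)$ for $0\le\nu\le M+2$, and put $J=s_{M+2}$. A positive difference of two marks determines both marks.

**Step 3.** Choose a small $\kappa>0$. Put $\theta=1-\kappa^2$ and $\Lambda=\kappa^{-2}=(1-\theta)^{-1}$.

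**Step 4.** Choose a large $k$, and then a large integer $R$. Put
$$\ell_1=\lfloor\tau_1k/\Lambda\rfloor,\quad\ell_2=\lfloor\tau_2k/\Lambda\rfloor,\quad\ell=\ell_1+\ell_2+3J+8,\quad\delta=\Delta/(R\ell),$$
and

$$E(z)=\kappa\sum_{\nu=1}^M\Big[\sum_{l=0}^Iz^{lR\ell}\big(p'_{\nu l}z^{s_{\nu+1}-s_1}-p_{\nu l}z^{s_{\nu+1}-s_0}\big)-c_\nu z^{J-s_{\nu+1}}\Big].\tag{6}$$

We call the terms of $E$ *taps*. The exponent of a tap is a multiple of $R\ell$ plus an *offset* in $[3,J]$, which is a difference of two marks. The norm $\|E\|$ is proportional to $\kappa$ and does not depend on $k$ or $R$. We require $\|E\|\le1/4$.

**Step 5.** Divide $[0,T)$ into *slots* of length $\delta$, grouped into *frames* of $\ell$ slots. Frame $j$ starts at $t_j=j\ell\delta$. The signal $\rho$ is constant in each slot. Let $P=5W+U+2$. A slot with $\rho=-P$ is called *clamped*. A *flight* is a run of slots in which $\rho$ takes the successive values $b_-,-\theta b_-,0,0,\dots$. Every frame has the following parts.

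| Part | Number of slots | Signal $\rho$ |
|---|---|---|
| Opening | $J+3$ | clamped |
| First flight | $\ell_1$ | flight |
| Window, with positions $0,\dots,J$ | $J+1$ | $P$ at $s_1$; $\kappa d_\nu(t_j)$ at $s_{\nu+1}$ for $1\le\nu\le M$; clamped elsewhere |
| Second flight | $\ell_2$ | flight |
| Closing | $J+4$ | clamped |

### 3.3 Analysis of the ideal loop

**Proposition 5.** *For every $\varepsilon>0$, the parameters can be chosen so that every trajectory satisfying (3) almost everywhere obeys*
$$\int_0^{T'}|v(t)-\Gamma(t,y)|\,dt\le\varepsilon,\qquad\operatorname{meas}\{t\le T':|v(t)|=1\}\le\varepsilon.$$
*Once Steps 1 and 2 are fixed, one may take any sufficiently small $\kappa$, then any sufficiently large $k$, and then any sufficiently large $R$.*

**Proof.** Apply Lemma 4 with $\varepsilon/2$. Constants in $O(\cdot)$ depend only on the system, $\Omega$, $K$ and $T$. A term $o(1)$ tends to zero as $k\to\infty$ and $k\delta\to0$, with Steps 1–3 fixed, uniformly over trajectories and frames. In particular, a frame has duration $o(1)$.

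**The recursion.** Write $w=\alpha+q$, where $\alpha=a-b$ and $q=b(1+v)\in[0,2b]$. We sample all signals at the same relative point of each slot, and write $q_i$ for the value in slot $i$. For almost every such point, (3) holds in all slots.

Since $\|N\|\le5$, we have $u\le-2$ and $q=0$ in a clamped slot. Likewise $q=2b$ when $\rho=P$. In general, put
$$\omega=u_0-v-kN\alpha,\qquad\hat q=\rho+\omega/k+(1-N)q.$$
Then (3) reads $u-v=k(\hat q-q)$. The difference $u-v$ vanishes if $|v|<1$, is nonnegative if $v=1$, and is nonpositive if $v=-1$. Therefore

$$q_i\text{ is the projection of }\hat q_i\text{ onto }[0,2b_i].\tag{7}$$

The signal $(1-z)\alpha$ is $O(\delta)$ except in slot $0$. Thus $kN\alpha=o(1)$ outside the openings of the frames, and there $|\omega|\le U+2$.

**Flights.** Put $\tilde q=(1-E)q$ and $\pi=(1-\theta z)\tilde q$. Then $Nq=(1-z)\pi$ and $|\tilde q-q|\le2b_+\|E\|$. Number the slots of a flight $1,2,\dots$, and give the preceding clamped slot the number $0$. While the projection in (7) is inactive,
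$$\pi_i=\pi_{i-1}+\rho_i+\omega_i/k,\qquad\tilde q_i=\theta\tilde q_{i-1}+\pi_i.$$
Solving these equations gives

$$\tilde q_i=b_-+\theta^i\tilde q_0+(1-\theta^i)\Lambda\pi_0+\frac\Lambda k\sum_{i'=1}^i(1-\theta^{i-i'+1})\omega_{i'}.\tag{8}$$

By induction, the projection stays inactive as long as the right-hand side of (8), plus $(Eq)_i$, lies in $(0,2b_i)$.

**The first flight measures $u_0$.** In the last two slots of an opening, every tap reads a clamped slot or a negative time. Hence $\tilde q_0=\pi_0=0$. For small $\tau_1$ and $\kappa$, (8) then holds throughout the first flight, and $q=b_-+O(\tau_1+\|E\|)$ there. Since $v=q/b-1$, the last value of $q$ in the first flight of frame $j$ is

$$\xi^j=b_-+\tau_1\Big(u_0(t_j)+1-\frac{b_-}{b(x(t_j))}\Big)+O(\tau_1^2+\|E\|)+o(1).$$

The value of $q$ at position $s_1$ is $\beta^j=2b(x(t_j))+o(1)$. Put $\xi^j=\beta^j=0$ for $j<0$. In frame $j$, we evaluate (4) and (5) at $t=t_j$, $\xi_l=\xi^{j-lR}$ and $\beta_l=\beta^{j-lR}$. Then

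$$\hat u_l=u_0(t_j-l\Delta)+O(\tau_1+\|E\|/\tau_1)+o(1)\qquad\text{whenever }t_j\ge l\Delta.\tag{9}$$

We also need the increments of $q$ near the end of this flight. By (8), $|\tilde q_i-\tilde q_{i-1}|\le\Lambda(U+2)/k$ for $i\ge2$. Let $V(i)$ be the largest value of $|(1-z)q|$ in slots $i,\dots,\ell_1$ of the first flights of all frames. From $q=\tilde q+Eq$, we obtain
$$V(i)\le\tfrac14V(i-J)+\Lambda(U+2)/k,\qquad i\ge J+2.$$
Since $V\le2b_+$ and $\ell_1\to\infty$, it follows that $(1-z)q=o(1)$ in the last $J+1$ slots of every first flight.

**The window evaluates the network.** Extend the window positions backwards into the first flight. Let $s\in[-J,J]$ be a multiple of $3$. At position $s$ of frame $j$, the preceding estimates and the clamping give the following values.

| Position | $N_0q$ | $(1-\theta z)q$ |
|---|---|---|
| $s<0$ | $o(1)$ | $q/\Lambda+o(1)$ |
| $s=0$ | $-\xi^j+o(1)$ | $-\theta\xi^j$ |
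| $s>0$ | $q$ | $q$ |

In the last row, $q=0$ unless $s$ is a mark.

A tap with offset $s_\mu-s_{\mu'}$, evaluated at a mark $s_\nu$, reads position $s_\nu-s_\mu+s_{\mu'}$ of the same or an earlier frame. This position is a multiple of $3$. Since differences of marks are distinct, it is a mark only if $\nu=\mu$.

At position $s_{\nu+1}$, with $1\le\nu\le M$, the two previous slots are clamped. Hence $(1-N)q=EN_0q$ there, and (6) and the table give $\hat q=\kappa\mathcal L_\nu+o(1)$. For small $\kappa$ this is less than $2b_-$, so (7) yields
$$q=\kappa(\mathcal L_\nu)_++o(1).$$
Positions $J$ and $J-1$ are clamped, so $\pi=-E(1-\theta z)q$ at position $J$. Using the last column of the table, $\Lambda\kappa^2=1$ and (5), we find there

$$\Lambda\pi=\sum_\nu c_\nu(\mathcal L_\nu)_++O(\|E\|)+o(1)=\Phi+O(\tau_2+\|E\|)+o(1).\tag{10}$$

**The second flight applies the result.** Put $f_j=f(t_j,\hat u)$. In the second flight, $\tilde q_0=O(\|E\|)$, and the sum in (8) contributes $O(\tau_2)$. By (8) and (10),
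$$q_i=\theta^ib_-+(1-\theta^i)\,b_i(1+f_j)+O(\tau_2+\|E\|)+o(1)$$
as long as the projection is inactive. Both $b_-$ and $b_i(1+f_j)$ are at distance at least $\gamma b_-$ from the endpoints of $[0,2b_i]$. If $\tau_2$ and $\|E\|$ are small compared with $\gamma$, the projection is therefore inactive during the whole flight. There we have $|v_i|<1$ and
$$v_i=f_j+O(\theta^i+\tau_2+\|E\|)+o(1).$$

The average of $\theta^i$ over the flight is $o(1)$. The other parts occupy a fraction at most $\tau_1/\tau_2+o(1)$ of the frame. Finally, $f$ is uniformly continuous on bounded sets and ignores samples at negative times. By (9), $f_j$ is thus as close as we wish to $f(t,u_0(t),\dots,u_0(t-I\Delta))$ throughout frame $j$. Choosing $\tau_2,\tau_1,\kappa,k,R$ in this order and using Lemma 4 proves both bounds. ∎

## 4 Finite-dimensional realization and the linear observer

### 4.1 Rational filters

For a large integer $m$, put
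$$Z(s)=(1+\delta s/m)^{-m},\qquad H(s)=\frac1{(1+\epsilon s)(1+\epsilon_0\epsilon s)^r},\qquad0<\epsilon=\epsilon(m)\le1/m.$$
Both kernels are probability densities, and that of $Z$ has mean $\delta$. We fix $\epsilon_0>0$ so small that

$$\big\|\mu H(1+\mu H)^{-1}\big\|<1\qquad\text{for }0\le\mu\le kb_+.\tag{11}$$

This is possible because the norm equals $\mu/(1+\mu)$ when $\epsilon_0=0$, the kernel of $H$ depends continuously on $\epsilon_0$ in $L^1$, and inversion is continuous in a Banach algebra. By scaling, the norm does not depend on $\epsilon$.

We replace (3) by

$$u=K(s)y+k\rho-kH(s)N(Z(s))s^ry,\tag{12}$$

where the two proper filters have stable realizations and zero initial states. Taking account of the jump of $y$ at time $0$, this reads

$$u=u_0+k\rho-\sigma-kHN(Z)w.\tag{13}$$

The signal $\sigma$ is a linear combination of the derivatives of order less than $r$ of the kernel of $kHN(Z)$. Its coefficients are the numbers $L_F^ih(x_0)$, which are bounded on $\mathcal X$.

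Let $\Sigma$ be the finite set of times $\lambda\delta$ such that $z^\lambda$ occurs in $N$. It lies in the openings of the frames. As $m\to\infty$,

$$\sigma\to0\text{ uniformly outside every neighborhood of }\Sigma.\tag{14}$$

Indeed, for $\lambda\ge1$ the kernel of $Z^\lambda$ is the Gamma density of shape $m\lambda$ and rate $m/\delta$. The derivative of such a density is $m/\delta$ times the difference of two Gamma densities of consecutive shapes. Each derivative of fixed order is therefore polynomially bounded in $m$, and exponentially small outside any neighborhood of $\lambda\delta$. Convolution with $H$ preserves this, since $\epsilon\le1/m$. For $\lambda=0$, the claim follows by scaling $H$.

### 4.2 Approximation of nonlinear feedback

**Theorem 6.** *Suppose that Assumption 1 holds. Let $\mathcal X$ be compact, and let $\Gamma$ be an admissible feedback whose solutions from $\mathcal X$ exist on $[0,T]$. For every $\varepsilon>0$ there is a stable linear compensator (2) such that, for all $x_0\in\mathcal X$,*

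$$\max_{[0,T]}|x-x^\Gamma|<\varepsilon,\qquad\int_0^T|v-v^\Gamma|\,dt<\varepsilon,\qquad\operatorname{meas}\{t\le T:|u(t)|\ge1\}<\varepsilon.\tag{15}$$

**Proof.** We may assume $\varepsilon<1$. By Gronwall's inequality, there is $C_1\ge1$ such that every trajectory starting in $\mathcal X$ satisfies

$$\max_{[0,T']}|x-x^\Gamma|+\int_0^{T'}|v-v^\Gamma|\,dt\le C_1\int_0^{T'}|v-\Gamma(t,y)|\,dt.\tag{16}$$

Apply Proposition 5 with $\varepsilon_1=\varepsilon/(3C_1)$. We first show that (12) achieves (15) for all large $m$.

**Passage to the ideal loop.** Suppose that (15) fails along a sequence of solutions $x_m$, with $m\to\infty$. Let $T_m$ be the first time at which $x_m$ is at distance $1$ from the corresponding solution $x^\Gamma$, with $T_m=T$ if there is no such time. The speeds are bounded. Along a subsequence, therefore, $T_m\to T'>0$, and the solutions stopped at $T_m$ converge uniformly to a curve $x$ in $\Omega$.

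Evaluate $a,b,u_0$ along $x$. Define $u$ and $w$, slot after slot, by
$$u=Q-kw,\qquad w=a+b\operatorname{sat}(u),\qquad Q=u_0+k\rho+k(1-N(z))w.$$
This is well defined, since $Q$ involves only earlier slots and $u\mapsto u+kb\operatorname{sat}(u)$ is an increasing bijection.

Fix $T''<T'$. We claim that $w_m\to w$ in $L^1(0,T'')$. Suppose that this holds up to time $i\delta$, and work on $[0,\min\{(i+1)\delta,T''\}]$. For $\lambda\ge1$, the kernel of $HZ^\lambda$ concentrates at $\lambda\delta\ge\delta$. Since $|w_m|\le W$, we get $HZ^\lambda w_m\to z^\lambda w$ in $L^1$. Also $Hw\to w$ in $L^1$. Put $e=w_m-w$. By (13) and (14), $u_m+kHe\to u$ in measure. The saturation is bounded, nondecreasing and $1$-Lipschitz, so
$$e=-\mu_m(t)He+o_{L^1}(1),\qquad0\le\mu_m(t)\le\mu:=kb_+.$$
Adding $\mu He$ to both sides and applying $H(1+\mu H)^{-1}$ gives
$$He=H(1+\mu H)^{-1}\big[(\mu-\mu_m)He+o_{L^1}(1)\big].$$
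By (11), $He\to0$ in $L^1$, and then $e\to0$. The claim follows by induction on $i$.

Consequently, $v_m\to v=\operatorname{sat}(u)$ in $L^1(0,T')$, and $x$ is a trajectory satisfying (3). Proposition 5 gives, for large $m$,
$$\int_0^{T_m}|v_m-\Gamma(t,y_m)|\,dt\le2\varepsilon_1,\qquad\operatorname{meas}\{t\le T_m:|v_m|=1\}\le2\varepsilon_1.$$
By (16), $T_m=T$ and (15) holds, which is a contradiction.

**Generation of $\rho$.** Fix a large $m$. The three quantities in (15) are upper semicontinuous functions of $(x_0,\rho)\in\mathcal X\times L^1$. Since $\mathcal X$ is compact, (15) survives a small $L^1$ perturbation of $\rho$.

Polynomials multiplied by $e^{-t}$ are dense in $L^1(0,\infty)$, because a bounded function that annihilates them has zero Laplace transform. We replace $k\rho$ by such a signal. It is the free response of a stable finite-dimensional linear system, which we append to the filters of (12). ∎

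### 4.3 The linear observer

The free system is *observable on $\mathcal X$ in time $\tau$* if distinct points of $\mathcal X$ give distinct outputs on $[0,\tau]$ when $v=0$. In the setting of Mohet et al. (2025), this is equivalent to pointwise approximate observability of the dual Koopman system.

**Corollary 7.** *Suppose that Assumption 1 holds, that the free solutions from the compact set $\mathcal X$ exist on $[0,T]$, and that the free system is observable on $\mathcal X$ in time $\tau<T$. For every continuous $g:\mathbb R^n\to\mathbb R$ and every $\varepsilon>0$, there are a stable linear compensator and a constant $c$ such that, for all $x_0\in\mathcal X$,*
$$\int_0^T|v|\,dt<\varepsilon,\qquad\max_{t\le T}|x(t)-\varphi^t(x_0)|<\varepsilon,$$
*and the linear readout $c\,u=c(C\zeta+Dy)$ satisfies*
$$\operatorname{meas}\{t\in[\tau,T]:|c\,u(t)-g(x(t))|>\varepsilon\}<\varepsilon.$$

**Proof.** Let $y_x$ be the free output from $x$, and put
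$$\hat g(t,y)=\min_{x\in\mathcal X}\Big\{g(\varphi^t(x))+L\max_{[0,\tau]}|y-y_x|\Big\}.$$
Truncate $\hat g$ at $\pm\max|g(\varphi^t(x))|$, the maximum being over $[0,T]\times\mathcal X$. The map $x\mapsto y_x$ is a homeomorphism of $\mathcal X$ onto its image. Hence $\hat g(t,y_{x_0})\to g(\varphi^t(x_0))$ uniformly as $L\to\infty$.

Fix a large $L$. Let $\Gamma=\hat g/c$ on $[\tau,T]$ and $\Gamma=0$ at other times. For large $c$, this feedback is admissible, $v^\Gamma$ is uniformly small, and $x^\Gamma$ is uniformly close to the free solution. Moreover, $c\,v^\Gamma(t)=\hat g(t,y_{x_0})$ on $[\tau,T]$. Now apply Theorem 6 with a sufficiently small tolerance. Since $u=v$ wherever $|u|<1$, Markov's inequality gives the last estimate. ∎

## 5 Exponential stabilization

We now show that the loop of Section 4 can be left running when the dither fades.

**Assumption 2 (equilibrium).** $F(0)=0$ and $h(0)=0$.

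The linearization of (1) at the origin is *strongly stabilizable* if some linear controller with a Hurwitz state matrix makes its closed-loop matrix Hurwitz. By Youla, Bongiorno and Lu (1974), this holds exactly when the linearization is stabilizable and detectable and has the *parity interlacing property*. This means that its transfer function has an even number of real poles, counted with multiplicity, between any two zeros in $[0,+\infty]$.

Let $K$ be such a controller. After a small change of its feedthrough, $K(\infty)\ne0$. Denote its state by $\chi$, and put $X=(x,\chi)$ and $b_0=b(0)$. We take $\Omega$ to contain the origin. Unless they are treated as power series in $z$, the polynomials $N,N_0,E$ are now evaluated at $Z(s)$.

### 5.1 A uniform domain of attraction

The network and the gains become more complicated as the required accuracy increases. We need a local domain of attraction that does not shrink in the process.

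**Lemma 8.** *Let $\|E\|\le1/4$, and let $k$ be sufficiently large in terms of $\theta$. For each $m$, if $\epsilon(m)$ is sufficiently small, then $S=(1+kb_0HN)^{-1}$ is stable and $\|S\|\le5$.*

**Proof.** Put $\mu=kb_0$. For large $\mu$, the quadratic $1+\mu N_0(z)$ has two real roots in $(1,1/\theta)$. The power series $S_0=(1+\mu N_0)^{-1}$ therefore has positive coefficients, and $\|S_0\|=S_0(1)=1$. The identity
$$1+\mu N=(1+\mu N_0)\big(1-(1-S_0)E\big)$$
gives $\|(1+\mu N)^{-1}\|\le2$. Substituting the probability density $Z$ for $z$, we obtain
$$(1+\mu N)^{-1}=(1+\mu)^{-1}+S_1,\qquad S_1\in L^1,\qquad\|S_1\|\le2.$$

Let $\tilde H=\mu H(1+\mu H)^{-1}$, so that $\|\tilde H\|<1$ by (11). As $\epsilon\to0$, we have $\tilde H\phi\to\frac\mu{1+\mu}\phi$ in $L^1$ for every $\phi\in L^1$. This applies to $\phi=1-N$ and to $\phi=S_1$. Hence, in norm,
$$S=(1-\tilde H)\big(1-\tilde H(1-N)\big)^{-1}=(1-\tilde H)\big(1+(1+\mu)S_1\big)+o(1)=1-\tilde H+S_1+o(1).$$
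Thus $\|S\|\le4+o(1)$. ∎

**Lemma 9.** *There is $\eta>0$, depending only on the system and on $K$, such that the following statements hold whenever $\|E\|\le1/4$, $\|S\|\le5$ and $k\delta\le\eta$.*

1. *Suppose that, for $t\ge T$,*
$$u=u_0+\vartheta-kHN(w\mathbf 1_{[T,\infty)}),\tag{17}$$
*where $\vartheta$ is continuous on $[T,\infty)$ and zero before $T$. If $|X(T)|\le\eta$, $\sup|S\vartheta|\le\eta$ and $(S\vartheta)(t)\to0$, then $X(t)\to0$.*
2. *The origin of the loop (1), (12), with $\rho=0$, is exponentially stable.*

**Proof.** We study (17) with $v=u$ and show that $|u|<1$. By uniqueness, the solution is then that of the saturated loop. All signals are set to zero before $T$.

Put $d=u-u_0$ and $\psi=u_0+a/b_0$. Substituting $w=b_0u+a+(b-b_0)u$ into (17) gives

$$d=S\vartheta-(1-S)\psi-(1-S)\big[(b/b_0-1)u\big].\tag{18}$$

The kernel of $1-S=kb_0SHN$ is integrable, has norm at most $6$, and has integral zero. The kernel of $(1-Z)/s$ is nonnegative with integral $\delta$. Therefore
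$$(1-S)\psi=\psi(T)(1-S)\mathbf 1_{[T,\infty)}+S_2\dot\psi,\qquad\|S_2\|\le13kb_0\delta,$$
where $S_2=(1-S)/s$, and the first term tends to zero as $t\to\infty$.

For $d=0$, the dynamics of $X$ has a Hurwitz linearization. It is thus locally input-to-state stable with linear gains. Put $\bar d(t)=\max_{[T,t]}|d|$. There are $c\ge1$ and $r_1>0$ such that, as long as $|X(T)|+\bar d\le r_1$, each of
$$|X|,\quad|u|,\quad|\psi|,\quad|\dot\psi|,\quad|b/b_0-1|$$
is at most $c(|X(T)|+\bar d)$. If the condition holds for all time, the upper limit of each is at most $c\limsup|d|$. We may also assume that $|\psi(T)|\le c|X(T)|$, and that these estimates hold for the linearized system.

Decrease $r_1$ so that $6c^2r_1\le1/4$, and require $13b_0c\eta\le1/4$. Then (18) yields
$$\bar d\le\eta+6c\eta+\tfrac12(\eta+\bar d),$$
so $\bar d\le(12c+3)\eta$. Take $(12c+4)\eta<r_1$. Since $d$ is continuous and $|d(T)|\le\eta$, these bounds persist for all time. In particular, $|u|\le cr_1<1$. Taking upper limits in (18) gives $\limsup|d|\le\frac12\limsup|d|$. Hence $d$ and $X$ tend to zero.

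For the second statement, consider the linearized loop with an arbitrary state at time $T$. It has the form (17), with $b\equiv b_0$ and with an exponentially decaying $\vartheta$ that depends linearly on this state. The same argument shows that $X\to0$ for all small initial states. The remaining filter is stable and driven by $y$, so its state also tends to zero. The matrix of the linearized loop is therefore Hurwitz. ∎

### 5.2 The stabilization theorem

**Theorem 10.** *Suppose that Assumptions 1 and 2 hold, and let $\mathcal X$ be compact. The following statements are equivalent.*

1. *There is a stable linear compensator (2) for which the origin of the closed loop is exponentially stable and its domain of attraction contains $\mathcal X\times\{\zeta_0\}$.*
2. *The linearization of (1) is strongly stabilizable, and there is an admissible feedback $\Gamma$ whose solutions from $\mathcal X$ exist for all time and tend to $0$ uniformly.*

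**Proof.** **Necessity.** The closed loop is smooth near the origin, so exponential stability implies that its linearization is Hurwitz. This gives strong stabilizability. The compensator followed by the saturation is an admissible feedback, and convergence is uniform on compact subsets of the domain of attraction.

**Sufficiency: approach to the origin.** Choose $K$ as above, and take $\eta$ from Lemma 9. Since $K$ is stable, its state also tends to zero uniformly along the solutions $x^\Gamma$.

Let $0<\eta_1\le\eta$ be a small constant, to be fixed below in terms of the system and $K$ only. Choose $T$ so that $|X^\Gamma(T)|\le\eta_1/2$ for all $x_0\in\mathcal X$. By the proof of Theorem 6, the compensator (12), with the signal $\rho$ of Step 5, can be designed so that $|X(T)|\le\eta_1$ for all $x_0\in\mathcal X$. We remain free to make $\|E\|$ small, then $k$ large, then $k\delta$ small, and then $m$ large. We take $\epsilon(m)$ small enough for Lemma 8.

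Below, $o(1)$ refers to $m\to\infty$ and is uniform in $x_0$. By (13), (14) and the choice of $P$, we have $v=-1$ in the closing of every frame when $m$ is large. Thus $w=\alpha(x)$ there, where $\alpha=a-b$.

**Sufficiency: release of the loop.** For $t\ge T$, define
$$\rho=HN_0\bar w,\qquad\bar w=-b_0\mathbf 1_{(-\infty,T)}.$$
This signal does not depend on $x_0$ and decays exponentially. Equation (13) then takes the form (17), with
$$\vartheta=\mathbf 1_{[T,\infty)}(kHN_0\phi-\sigma),\qquad\phi=\bar w-(1-E)(w\mathbf 1_{[0,T)}).$$
The function $\phi$ is bounded on $\mathbb R$ by $b_0+2W$. On $[T,\infty)$ it is bounded by $W\|E\|$ and tends to zero.

Write $E(z)=\sum_\lambda E_\lambda z^\lambda$. For $t\in[T-3\delta,T)$, each time $t-\lambda\delta$ read by a tap lies in the closing of a frame, at distance at least $\delta$ from its endpoints. Since $\alpha(x(t))$ is Lipschitz in $t$, we get

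$$\phi=\phi_0+O(\delta)+o(1)\quad\text{on }[T-3\delta,T),\tag{19}$$

where $\phi_0=-b_0-\alpha(x(T))+\sum_\lambda E_\lambda\alpha(x(T-\lambda\delta))$. Because $\alpha(0)=-b_0$, we have $|\phi_0|\le c_0\eta_1+W\|E\|$, where $c_0$ is a Lipschitz constant of $\alpha$ near the origin.

The filter $N_0$ annihilates constants, so
$$\vartheta=kHN_0\big[(\phi-\phi_0)\mathbf 1_{[T,\infty)}\big]+\mathbf 1_{[T,\infty)}\Big(kHN_0\big[(\phi-\phi_0)\mathbf 1_{(-\infty,T)}\big]-\sigma\Big).$$
For the first term, note that $kSHN_0=b_0^{-1}(1-S)(1-E)^{-1}$ has norm at most $8/b_0$. For the second, the kernel of $HN_0$ has norm at most $4$, and its variation outside $[0,3\delta]$ is $o(1)$. By (14) and (19), this term is $O(k\delta)+o(1)$. Altogether,
$$\sup|S\vartheta|\le\frac8{b_0}\big(c_0\eta_1+2W\|E\|\big)+O(k\delta)+o(1).$$

Fix $\eta_1$ so that $8c_0\eta_1/b_0\le\eta/2$. This choice determines $T$, $\Omega$ and $W$. The remaining parameters can then be chosen so that $k\delta\le\eta$ and $\sup|S\vartheta|\le\eta$. Also $\vartheta(t)\to0$, and hence $(S\vartheta)(t)\to0$. By Lemma 9, the whole closed-loop state tends to zero for every $x_0\in\mathcal X$.

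**Sufficiency: generation of $\rho$.** The signal $\rho$ belongs to $L^1(0,\infty)$ and enters the loop through a Lipschitz function. The origin is exponentially stable when $\rho=0$. Hence a solution converges whenever, at some time, both its state and the $L^1$ norm of the remaining part of $\rho$ are small. By continuous dependence on finite intervals, the pairs $(x_0,\rho)$ that give convergence form an open subset of $\mathbb R^n\times L^1(0,\infty)$.

Since $\mathcal X$ is compact, we may replace $k\rho$ by a polynomial multiplied by $e^{-t}$, as in Theorem 6. Its generator is a stable system in cascade with the loop, so the origin remains exponentially stable. The initial state of this generator is the only nonzero part of $\zeta_0$. ∎

## 6 Examples

### 6.1 Linear plants with any number of unstable modes

The *null controllable region* of a linear plant is the set of states that can be steered to the origin in finite time with $|v|\le1$.

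**Corollary 11.** *Consider a controllable and observable single-input single-output linear plant of the form (1) with the parity interlacing property. For every compact subset $\mathcal X$ of its null controllable region, there is a stable linear compensator (2) that makes the origin exponentially stable and attracts $\mathcal X\times\{\zeta_0\}$.*

**Proof.** Assumptions 1 and 2 hold, and the region is open and convex. For small $\tau>0$, the set $\varphi^\tau(\mathcal X)$ therefore lies in a convex polytope contained in the region. Triangulate the polytope. For each vertex, choose an input $v_i$ with $|v_i|\le1$ that steers it to the origin and then vanishes.

Apply $v=0$ on $[0,\tau]$. The state $x(\tau)$ is a bounded linear function of the output on this interval. Project the value of this function onto the polytope, and let $\lambda_i$ be the barycentric coordinates of the projection. They are Lipschitz functions of the output. The feedback $v(t)=\sum_i\lambda_iv_i(t-\tau)$, for $t\ge\tau$, is admissible and steers $\mathcal X$ to the origin in finite time. Theorem 10 applies. ∎

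### 6.2 An obstruction that also affects unstable compensators

Parity interlacing cannot be dropped from Corollary 11, even if $A$ is allowed to be unstable. Consider
$$\dot x_1=2x_1+v,\qquad\dot x_2=-x_2+v,\qquad y=(x_1+2x_2)/3,$$
whose transfer function is $(s-1)/((s-2)(s+1))$. The input $v=0$ attracts $\mathcal X=\{0\}\times[-3,3]$ uniformly.

Suppose that a linear compensator makes the origin exponentially stable and attracts $\mathcal X\times\{\zeta_0\}$. The closed-loop characteristic polynomial is positive at $s=1$, where it equals $-2\det(\mathrm{Id}-A)$. Thus $A$ has a real eigenvalue $\lambda>1$. A corresponding left eigenvector $e$ satisfies $eB\ne0$, since otherwise $\lambda$ would be a closed-loop eigenvalue. Boundedness of $e\zeta$ forces
$$\int_0^\infty\exp(-\lambda t)\,y(t)\,dt=-\frac{e\zeta_0}{eB},$$
independently of $x_0$.

Convergence also requires $|x_1(t)|\le1/2$, so $|y(t)-\frac23\exp(-t)\,x_2(0)|\le5/6$. Comparing $x_2(0)=3$ with $x_2(0)=-3$ gives $4/(\lambda+1)\le5/(3\lambda)$. This is impossible for $\lambda>1$.

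### 6.3 The Lorenz system

Mohet et al. (2025) test their observer on the Lorenz system in a regime where the origin is stable. Consider instead the classical chaotic regime, with an actuator:
$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3+v,\qquad\dot x_3=-\tfrac83x_3+x_1x_2,\qquad y=x_1.$$
Assumption 1 holds with $r=2$ and $b=10$. The free output determines $x_1$, $x_2$ and $x_1x_3$, and it vanishes on an interval only for solutions on the $x_3$-axis. The free system is thus observable, in any positive time, on every compact set disjoint from that axis. On such a set, Corollary 7 provides a finite-horizon probing LTI observer for any continuous observable, for instance $x_3$.

## 7 Conclusion and perspectives

For saturated single-input single-output systems with a relative degree, initialized LTI compensators approximate every admissible output feedback on compact sets of initial states and finite horizons. Stable ones stabilize the equilibrium exponentially and attract a compact set exactly when some admissible feedback attracts it uniformly and the linearization is strongly stabilizable. For observable systems in this class, an initialized LTI filter with a linear readout can also estimate any continuous observable on a finite horizon, outside a small set of times, provided that it may probe the system.

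The construction uses high orders, high gains and fast differentiation of the output, and the command $u$ has large short spikes. Its sensitivity to noise has not been quantified. It does not give an observer for a system that cannot be actuated. Three further questions remain open: whether $\zeta_0$ can be taken to be zero under additional observability assumptions, whether the relative degree assumption can be removed, and whether the results extend to several inputs and outputs.
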